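\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\RE}{\mathrm{Re}\,}

\begin{document}

\title{THE LARGEST COHERENCY OF TWO POISSON SPIKE TRAINS ON A FREQUENCY BAND}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A spike train and a delayed copy of it have coherence one and a phase proportional to frequency. This paper asks how near to one the coherence can be brought on a band $(a,b)$, with $a>0$, when the rates differ or another phase is demanded. Each train is required to be homogeneous Poisson and the pair to be stationary, but the dependence is otherwise arbitrary. For every continuous phase the smallest band averaged shortfall is found, with its leading constant, as the rates grow in a fixed ratio. For unequal rates and a free phase the shortfall is of order $\lambda^{-1}$ in the rate $\lambda$ if the band is wider than an octave, and of order $\lambda^{-2}$ otherwise. For equal rates and a constant nonzero phase, such as antiphase, it is of order $\lambda^{-(2m-1)}$, where $m$ is the least positive integer with $b/a>(m+1)/m$. The exponent therefore jumps at each of the ratios $2/1,\,3/2,\,4/3,\ldots$ The usual construction by sharing and delaying spikes is shown to be optimal for a prescribed phase in the limit of low rates, but its shortfall does not decrease as the rates grow.
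\end{abstract}

\section{Introduction}

Coherency is a standard measure of the relation between simultaneously recorded neurons (Rosenberg et al., 1989; Jarvis and Mitra, 2001). One argument made for it by Jarvis and Mitra is that its modulus, the coherence, lies between zero and one whatever the firing rates. Their examples which reach the top of this range pair a train with itself or with a delayed copy. Their simulated example has a phase which no delay produces, namely $180^\circ$ across a band. For Gaussian signals any phase is compatible with coherence one, since one signal may be a filtered version of the other. A filtered spike train is in general no longer a spike train, so it is natural to ask how much of the range is really available.

Correlation and coherence are known to depend on rate in particular neuronal models (de la Rocha et al., 2007; Lepage et al., 2011), and the possible correlations of two Poisson counts have also been studied (Griffiths et al., 1979). Dependent trains with Poisson marginals are usually made by thinning and shifting a common parent (B\"auerle and Gr\"ubel, 2005; Brette, 2009). The optimisation of coherency over all stationary pairs does not appear to have been considered.

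The problem amounts to finding the mean square transport distance per unit time (Gray et al., 1975) between two filtered Poisson processes. The closest earlier results are in fixed finite dimension. Rio (2011) found the constant for transport distances in the one dimensional central limit theorem, and Bobkov (2018) obtained faster rates when more moments agree. Bonis (2024) gave a multivariate upper bound with an explicit third moment constant. Chen and Niles-Weed (2022) found the exact distance between two laws under heavy Gaussian smoothing in terms of the first moments at which they differ, and the factor $1/(r\,r!)$ below is the same as theirs. These results do not cover the present problem, in which the dimension grows with the record length and neither process has a Gaussian component. The main technical step here is an integration by parts formula of arbitrary order whose bounds do not depend on the record length. It rests on differentiation with respect to spike times, as in Carlen and Pardoux (1990). Interpolation by superposition and regularisation by a very small Gaussian term are also familiar devices.

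The quantities to be optimised are defined first and evaluated for the standard construction. The general result is then stated and applied to unequal rates and to phase offsets. Its proof is given in the appendices.

\section{Population measures}

\subsection{Poisson pairs}

A \emph{Poisson pair} is a jointly stationary pair of point processes $N_1,N_2$ on the line, each of which is by itself homogeneous Poisson. The rates are $\lambda_1\le\lambda_2$. It is convenient to work with the normalised trains
\begin{equation}
\xi_j=\kappa_j\left(dN_j/dt-\lambda_j\right),\qquad \kappa_j=\lambda_j^{-1/2},
\end{equation}
each of which has spectrum one. Write $\langle\xi,u\rangle=\int u\,\xi\,dt$ and $\tilde u(f)=\int u(t)e^{-2\pi ift}dt$. The cross covariance is a translation invariant bilinear form of norm at most one on $L^2$. Hence for real $u,v$,
\begin{equation}
E\{\langle\xi_1,u\rangle\langle\xi_2,v\rangle\}=\int\overline{\tilde u(f)}\,\tilde v(f)\,\gamma(f)\,df, \label{coh}
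\end{equation}
where $|\gamma|\le1$ and $\gamma(-f)=\overline{\gamma(f)}$. The function $\gamma$ is the population coherency.

\subsection{The deficit}

Fix $0<a<b$ and a real measurable phase $\theta$ on $(a,b)$. The \emph{deficit} $D(\theta)$ and the largest mean coherence $\Gamma$ are
\begin{align}
D(\theta)&=\inf\left\{1-\frac1{b-a}\int_a^b\RE[e^{-i\theta(f)}\gamma(f)]\,df\right\},\\
\Gamma&=\sup\frac1{b-a}\int_a^b|\gamma(f)|\,df=1-\inf_\theta D(\theta).
\end{align}
Here $\gamma$ ranges over the coherencies of all Poisson pairs with the given rates.

Let $B=\{a<|f|<b\}$, extend $\theta$ to $B$ as an odd function, and put $\Theta_1=1_B$ and $\Theta_2=e^{i\theta}1_B$. The same symbols denote the filters with these transfer functions. Let $X_j=\Theta_j\xi_j$, and write $\|X\|^2=E\{X(0)^2\}$ for a stationary process. Equation \ref{coh} gives
\begin{equation}
D(\theta)=\frac{\inf\|X_1-X_2\|^2}{4(b-a)}. \label{dist}
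\end{equation}

\subsection{Cumulant spectra}

Let $\Sigma_q$ be the hyperplane $f_1+\cdots+f_q=0$ with the measure $df_1\cdots df_{q-1}$. The cumulant spectrum of order $q$ of a process $X$ is the function $C_q$ for which
\[
\mathrm{cum}\{X(t_1),\ldots,X(t_q)\}=\int_{\Sigma_q}C_q\,e^{2\pi i(f_1t_1+\cdots+f_qt_q)}.
\]
By Campbell's formula the cumulant spectrum of $X_j$ is $\kappa_j^{q-2}\Theta_j^{\otimes q}$, where $\Theta^{\otimes q}=\Theta(f_1)\cdots\Theta(f_q)$. The mismatch at order $q$ is measured by
\begin{equation}
\Delta_q=\kappa_1^{q-2}\Theta_1^{\otimes q}-\kappa_2^{q-2}\Theta_2^{\otimes q},\qquad I_q=\int_{\Sigma_q}|\Delta_q|^2.
\end{equation}
Only sets of frequencies in $B$ which sum to zero contribute. Note that $\Delta_2=0$ on $\Sigma_2$. If $\theta$ is continuous then, because $B$ is open, $I_q=0$ implies that $\Delta_q$ vanishes at every point of $\Sigma_q$.

\section{Example pairs and their limitations}

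Suppose that the trains share spikes at a rate $\nu\le\lambda_1$, that each shared spike appears in the second train after an independent random delay $\tau$, and that the other spikes are independent. The coherency is then $\nu\kappa_1\kappa_2E\{e^{2\pi if\tau}\}$. The smallest deficit obtainable in this way is
\begin{equation}
D_0(\theta)=1-\sqrt{\frac{\lambda_1}{\lambda_2}}\;\sup_\tau\frac1{b-a}\int_a^b\cos[\theta(f)-2\pi f\tau]\,df. \label{D0}
\end{equation}
When spikes are rare this cannot be appreciably improved (appendix \ref{sparse}).

\begin{proposition}\label{low}
For a fixed band and phase, $D_0(\theta)-D(\theta)\to0$ as $\lambda_2\to0$.
\end{proposition}

Equation \ref{D0} is unchanged when both rates are multiplied by the same factor. The true deficit behaves differently.

\section{Finite Rate Effects}

A special case shows the form of the result. For two trains of the same large rate $\lambda$, in antiphase on a band with $b>2a$,
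\begin{equation}
D(\pi)\sim\frac{(b-2a)^2}{6(b-a)\lambda}.
\end{equation}
Each filtered train has positive skewness, so neither can be the negative of the other. The skewness comes from triples of frequencies in $B$ which sum to zero, and there are none if $b\le2a$. In general the deficit is set by the first order at which a mismatch occurs.

\begin{theorem}\label{main}
Let $0<a<b$ and $n=\lambda_1/(b-a)\ge1$. Let $\theta$ be continuous on $(a,b)$, let $r\ge3$, and suppose that $I_q=0$ for $3\le q<r$. Then
\begin{equation}
\left|D(\theta)-\frac{I_r}{4\,r\,r!\,(b-a)}\right|\le C\,n^{-(r-2)-1/4}, \label{mainres}
\end{equation}
where $C$ depends only on $r$ and on an upper bound for $b/a$. The lower bound on $D(\theta)$ also holds for measurable $\theta$.
\end{theorem}

If the band, the phase and $\lambda_2/\lambda_1$ are fixed then $I_r$ is a constant multiple of $n^{-(r-2)}$. Equation \ref{mainres} thus gives the exact leading term whenever $I_r>0$. Since the large parameter is the ratio of rate to bandwidth, the theorem also applies at fixed rates to a band which shrinks about a nonzero frequency.

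\section{Unequal Rates}

\begin{corollary}\label{rates}
For $n\ge1$, with constants depending only on an upper bound for $b/a$,
\begin{equation}
1-\Gamma=\begin{cases}
\dfrac{(b-2a)^2}{24(b-a)}\left(\lambda_1^{-1/2}-\lambda_2^{-1/2}\right)^2+O(n^{-5/4})&\text{if }b>2a,\\[3mm]
\dfrac{(b-a)^2}{96}\left(\lambda_1^{-1}-\lambda_2^{-1}\right)^2+O(n^{-9/4})&\text{if }b\le2a.
\end{cases}\label{oct}
\end{equation}
\end{corollary}

\begin{proof}
On $B^q$ one has $|\Delta_q|\ge\kappa_1^{q-2}-\kappa_2^{q-2}$, with equality when $\theta=0$. If $b>2a$ then $\Sigma_3\cap B^3$ consists of six triangles, each of area $(b-2a)^2/2$. Apply theorem \ref{main} with $r=3$, using the lower bound for all measurable $\theta$ and the upper bound for $\theta=0$.

If $b\le2a$ then $\Sigma_3\cap B^3$ is empty, so $r=4$ may be used for every $\theta$. A point of $\Sigma_4\cap B^4$ has two positive and two negative coordinates. There are six such sign patterns and each has volume $2(b-a)^3/3$.
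\end{proof}

Equation \ref{oct} remains true with $\lambda_2=\infty$, meaning that $\xi_2$ is Gaussian white noise (section \ref{limit}). It then gives the largest mean coherence between a Poisson train and a Gaussian field.

\section{Phase Offsets}

\subsection{Constant offset}

\begin{corollary}\label{phase}
Let $\lambda_1=\lambda_2=\lambda\ge b-a$ and $\theta(f)=\phi+2\pi f\tau$. Let $m$ be the least positive integer for which $z=mb-(m+1)a$ is positive. Then
\begin{equation}
D(\theta)=\frac{(1-\cos\phi)\,z^{2m}}{m!\,(m+1)!\,(2m+1)!\,(b-a)\,\lambda^{2m-1}}+O(n^{-(2m-1)-1/4}), \label{ladder}
\end{equation}
with a constant depending only on $m$ and an upper bound for $b/a$.
\end{corollary}

\begin{proof}
Consider a point of $\Sigma_q\cap B^q$ with $p$ positive and $p'$ negative coordinates. The phases at these frequencies sum to $(p-p')\phi$, so $\Delta_q=0$ if $p=p'$. If $p>p'$ then $(p'+1)a\le pa<p'b$, and so $p'\ge m$. The case $p<p'$ is symmetric. Hence $I_q=0$ for $q<2m+1$. For $q=2m+1$ only the $2\binom{2m+1}m$ sign patterns with $\{p,p'\}=\{m,m+1\}$ occur.

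For one such pattern, write the $m+1$ moduli of one sign as $a+u_l$ and the other $m$ as $b-v_l$. The constraint becomes $\sum u_l+\sum v_l=z$ with all variables positive. Minimality of $m$ gives $z\le b-a$, so the upper limits on these variables are automatically satisfied and the volume is $z^{2m}/(2m)!$. Thus
\begin{equation}
I_{2m+1}=4(1-\cos\phi)\binom{2m+1}m\frac{z^{2m}}{(2m)!}\,\lambda^{1-2m}, \label{Im}
\end{equation}
and theorem \ref{main} applies with $r=2m+1$.
\end{proof}

If the rate is fixed and the band shrinks about a nonzero frequency then $m\to\infty$. Theorem \ref{main} eventually applies with any given $r$ and with $I_r=0$. The deficit therefore falls faster than every power of the bandwidth.

\subsection{Perfect coherence}

However small it becomes, the deficit is zero only for a pure delay. This is related to the identification of a filter from higher order spectra (Lii and Rosenblatt, 1982).

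\begin{corollary}
Let $\theta$ be continuous and the rates arbitrary. If $\lambda_1=\lambda_2$ and $e^{i\theta(f)}=e^{2\pi if\tau}$ on $(a,b)$ for some $\tau$, then $D(\theta)=0$. In every other case some $I_q$ is positive and $D(\theta)>0$.
\end{corollary}

\begin{proof}
A delayed copy gives the first statement. Suppose that every $I_q$ is zero. From $I_4=0$ the rates are equal and $\theta(f)+\theta(g)-2\theta((f+g)/2)\in2\pi\mathbb Z$ on $(a,b)^2$. This continuous function vanishes on the diagonal and hence everywhere, so $\theta$ is affine. By equation \ref{Im} its intercept lies in $2\pi\mathbb Z$. In every other case there is therefore a first $r$ with $I_r>0$, and inequality \ref{key} below bounds $\|X_1-X_2\|$ away from zero.
\end{proof}

\section{Example Bands}

Consider two trains of equal rate in antiphase on a band centred on 20 Hz, with $\lambda$ in Hz. For 15--25 Hz the best delay is close to 25 ms and leaves $D_0\approx0.10$ at every rate. Here $m=2$ and $z=5$ Hz, so the true deficit is asymptotic to $(25/288)\lambda^{-3}$. Widening the band to 10--30 Hz changes this to $(5/6)\lambda^{-1}$, while narrowing it to 17--23 Hz gives order $\lambda^{-5}$. These are limiting forms. The constant in the remainder has not been evaluated, so they should not be read as numerical bounds at a particular physiological rate.

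\section{Summary}

The coherency available to two Poisson spike trains on a band away from zero frequency depends on their rates, on the phase and on the ratio of the band edges. At low rates sharing and delaying spikes is asymptotically optimal. At high rates every continuous phase can be approached, with a deficit fixed by the first mismatched cumulant spectrum. Table \ref{tab} collects the cases. The upper bound shows that suitable pairs exist but does not supply a neuronal mechanism for them. Bands reaching zero frequency and trains which are not individually Poisson have not been treated.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|l|l|c|c|}\hline
Rates & Phase & Band & Deficit & Eq.\\ \hline
unequal & free & $b/a>2$ & $\lambda^{-1}$ & \ref{oct}\\
unequal & free & $b/a\le2$ & $\lambda^{-2}$ & \ref{oct}\\
equal & continuous, not affine & $b/a\le2$ & $\lambda^{-2}$ & \ref{mainres}\\
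equal & offset $\phi\notin2\pi\mathbb Z$ & $b/a>2$ & $\lambda^{-1}$ & \ref{ladder}\\
equal & offset $\phi\notin2\pi\mathbb Z$ & $\frac{m+1}m<\frac ba\le\frac m{m-1}$ & $\lambda^{-(2m-1)}$ & \ref{ladder}\\ \hline
\end{tabular}
\end{center}
\caption{Order of the smallest deficit on a fixed band as the rates grow in a fixed ratio. In the last row $m\ge2$.}
\label{tab}
\end{table}

\appendix
\section{Derivation of the Lower Bound}
\label{lower}

\subsection{Notation and a variance calculation}

In this appendix and the next, time is rescaled so that $b-a=1$. Constants depend only on $r$ and the bound for $b/a$. Put
\[
\epsilon=\kappa_1=n^{-1/2}\le1,\qquad c_1=1,\qquad c_2=-(\kappa_2/\epsilon)^{r-2},
\]
\[
I=\epsilon^{4-2r}I_r=\int_{\Sigma_r}\Big|\sum_jc_j\Theta_j^{\otimes r}\Big|^2\le2^{r+1}.
\]
By equation \ref{dist}, theorem \ref{main} is the statement that
\begin{equation}
\inf\|X_1-X_2\|^2=\epsilon^{2r-4}\left[\frac I{r\,r!}+O(\epsilon^{1/2})\right]. \label{goal}
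\end{equation}

Processes on a circle of length $L\ge2$ will also be needed. There the frequencies lie in $\mathbb Z/L$, the band is $B_L=B\cap(\mathbb Z/L)$, and $\int_{\Sigma_q}$ means $L^{1-q}$ times the sum over lattice points. The corresponding Riemann sum for $I$ is written $I^{(L)}$.

Let $\beta=2$ on the line and $\beta=\#B_L/L\le4$ on the circle. Let $H_p$ be the monic Hermite polynomials for variance $\beta$, so that $H_p'=pH_{p-1}$ and $H_{p+1}(x)=xH_p(x)-\beta H_p'(x)$. For a stationary process $X$ define
\begin{equation}
\Psi[X]=\sum_jc_j\,\Theta_j\big[H_{r-1}(\overline\Theta_jX)\big].
\end{equation}
The polynomial acts pointwise in time and the filters act through the spectral representation.

\begin{lemma}\label{var}
Let $X$ be a zero mean stationary process whose cumulant spectra $C_q$ vanish off $B^q$. Suppose that $C_2=1+O(\epsilon)$ on $\Sigma_2\cap B^2$ and $C_q=O(\epsilon)$ for $3\le q\le2r-2$. Then $\|\Psi[X]\|^2=(r-1)!\,I+O(\epsilon)$. On the circle the same holds with $I^{(L)}$, uniformly in $L$.
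\end{lemma}

\begin{proof}
First let $X$ be Gaussian with spectrum $1_B$. The cross spectrum of $H_{r-1}(\overline\Theta_jX)$ and $H_{r-1}(\overline\Theta_kX)$ is then $(r-1)!$ times the $(r-1)$-fold convolution of $\overline\Theta_j\Theta_k$. Multiplying by $\Theta_j(f)\overline\Theta_k(f)=(\overline\Theta_j\Theta_k)(-f)$ and integrating gives $(r-1)!\int_{\Sigma_r}(\overline\Theta_j\Theta_k)^{\otimes r}$. The sum with weights $c_jc_k$ is $(r-1)!\,I$.

In general $E\{H_{r-1}(\overline\Theta_jX(t))H_{r-1}(\overline\Theta_kX(0))\}$ is a fixed polynomial in $\beta$ and the joint cumulants of $\overline\Theta_jX(t)$ and $\overline\Theta_kX(0)$. As a function of $t$, each cumulant is the Fourier transform of a measure of bounded total variation. By hypothesis this measure is within $O(\epsilon)$ in total variation of its Gaussian counterpart. Total variation is submultiplicative under convolution, so the same is true of the cross spectral measures. The result follows because $|\Theta_j|\le1$.
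\end{proof}

\subsection{The test statistic}

Take any Poisson pair and any measurable $\theta$ with $I_q=0$ for $3\le q<r$. Put $d=\|X_1-X_2\|$ and
\[
T(X)=\sum_jc_jH_r(\overline\Theta_jX(0)).
\]
The $q$th cumulants of $\overline\Theta_jX_1(0)$ and $\overline\Theta_jX_2(0)$ are at most $2^{q-1}$ in modulus, so moments of every fixed order are bounded. These cumulants differ by $\int_{\Sigma_q}\overline\Theta_j^{\otimes q}\Delta_q$, which is zero for $q<r$. Since $H_r$ is monic,
\begin{equation}
E\{T(X_1)-T(X_2)\}=\int_{\Sigma_r}\sum_jc_j\overline\Theta_j^{\otimes r}\Delta_r=\epsilon^{r-2}I.
\end{equation}
On the other hand Taylor's formula gives
\[
|H_r(x)-H_r(y)-rH_{r-1}(x)(x-y)|\le C|x-y|^{3/2}(1+|x|+|y|)^{r-3/2}.
\]
Apply this with $x=\overline\Theta_jX_1(0)$ and $y=\overline\Theta_jX_2(0)$, for which $E\{(x-y)^2\}=d^2$. By H\"older's inequality with exponents $4/3$ and $4$, the right side has mean at most $Cd^{3/2}$. By joint stationarity the adjoint of the filter $\overline\Theta_j$ is $\Theta_j$, so the linear terms have total mean $rE\{(X_1-X_2)(0)\,\Psi[X_1](0)\}$. The Cauchy--Schwarz inequality and lemma \ref{var} now yield
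\begin{equation}
\epsilon^{r-2}I\le r\,d\,\sqrt{(r-1)!\,I+C\epsilon}+Cd^{3/2}. \label{key}
\end{equation}
For $\epsilon>1$ the same argument gives this inequality with $C$ depending also on $\epsilon$.

Put $w=d\,\epsilon^{2-r}$. If $r\,r!\,w^2\ge I$ there is nothing to prove. Otherwise $w$ is bounded and inequality \ref{key} gives
\[
I\le w\sqrt{r\,r!\,I}+C\epsilon^{1/2}\le\tfrac12\left(r\,r!\,w^2+I\right)+C\epsilon^{1/2}.
\]
This is the lower bound in equation \ref{goal}.

\section{Derivation of the Upper Bound}

Now $\theta$ is continuous. On a circle of length $L$ one filtered train is gradually replaced by the other, and the change in law is expressed through a small velocity field. All bounds are uniform in $L$, which is finally sent to infinity.

\subsection{The interpolating process}

Fourier coefficients on the circle are $\hat\omega(f)=L^{-1}\int_0^Le^{-2\pi ift}\omega(t)dt$. Let $\mathcal E$ be the space of real trigonometric polynomials with frequencies in $B_L$, with norm $|x|^2=L^{-1}\int x^2$. The derivative of a function on $\mathcal E$ in the direction $h$ is $\partial_h=\sum_{f\in B_L}\hat h(f)\partial_f$, where $\partial_f=\partial/\partial\hat x(f)$. A spike at time $t$ passed through $\Theta_j$ gives the element $h_{j,t}$ of $\mathcal E$ with coefficients $L^{-1}\Theta_j(f)e^{-2\pi ift}$. It satisfies
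\begin{equation}
\langle x,h_{j,t}\rangle=\overline\Theta_jx(t),\qquad\langle h_{j,t},h_{j,t}\rangle=\beta,\qquad\int_0^LW(t)h_{j,t}\,dt=\Theta_jW. \label{h}
\end{equation}

Let $\sigma=\epsilon^r$ and $M=3r+1$. For $0\le s\le1$ put $s_1=s$ and $s_2=1-s$. Take Poisson trains $\Pi_j$ of rates $s_j\lambda_j$, a unit Gaussian white noise $Z$, and Poisson processes $\Pi_j'$ of marked points $(t,u)$, $0\le u\le1$, with intensity $\sigma^2dt\,du$. All five are independent. Define
\[
\eta_j=\kappa_j\Big(\sum_{t\in\Pi_j}\delta_t-s_j\lambda_j\Big),\quad
\zeta_j=\sum_{(t,u)\in\Pi_j'}u\,\delta_t,\quad
\chi_j=\sum_{(t,u)\in\Pi_j'}(1-u)^{M-1}\delta_t,
\]
\begin{equation}
Y_s=Y_s^0+\sigma\Theta_1Z+\sum_j\kappa_j\Theta_j\zeta_j,\qquad Y^0_s=\Theta_1\eta_1+\Theta_2\eta_2.
\end{equation}
Then $Y_1^0$ and $Y_0^0$ have the laws of $X_1$ and $X_2$ on the circle, and $E|Y_s-Y_s^0|^2\le C\sigma^2$. By Campbell's formula $Y_s$ satisfies the hypotheses of lemma \ref{var}. The Gaussian term will terminate an iteration, and the marked points will absorb a Taylor remainder. The subscript $s$ is omitted when it is fixed.

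\subsection{Tame variables}

Let $S_K$ be the set of lattice frequencies within distance $K$ of one of $0,\pm a,\ldots,\pm Ka$. It has at most $C_KL$ elements, each of modulus at most $Kb$. Also $B_L\subset S_1$ and $S_K+S_{K'}\subset S_{K+K'}$. A random variable is called $K$-\emph{tame} if it has the form
\[
\sum_{p=0}^K\ \sum_{\omega_1,\ldots,\omega_p}\ \sum_{f_1,\ldots,f_p\in S_K}\alpha_{\omega_1\ldots\omega_p}(f_1,\ldots,f_p)\,\hat\omega_1(f_1)\cdots\hat\omega_p(f_p),
\]
where each $\omega_l$ ranges over the seven noises $\eta_j,\zeta_j,\chi_j,Z$, and the coefficients are deterministic with $|\alpha|\le K$. It is called \emph{tame} if $K$ depends only on $r$ and the bound for $b/a$. Each operation below increases $K$ in a controlled way, and the number of operations depends only on $r$. Three properties are needed.

(i) Sums, products and conjugates of tame variables are tame. If the $Q_g$, $g\in B_L$, are tame then so is $L^{-1}\sum_gQ_g$.

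(ii) For such $Q_g$ and fixed $f\in B_L\cup\{0\}$, the sum $\sum_gQ_g\,\hat\omega(f-g)$ is tame. No factor $L^{-1}$ is needed, because the frequency of the new factor determines $g$ and the coefficients therefore remain bounded.

(iii) A tame variable has bounded mean square. Indeed, a joint cumulant of $q\ge1$ Fourier coefficients of the noises vanishes unless their frequencies sum to zero. It is then at most $L^{1-q}$ in modulus, since $\kappa_j$, $\sigma$ and the marks are at most one. Expand the mean of a monomial as a sum over partitions. A block of size $q$ has at most $(C_KL)^{q-1}$ admissible choices of frequencies, so the mean of a tame variable is bounded. By (i) this applies to its squared modulus.

\subsection{Integration by parts}

Below, $G$ denotes any smooth function on $\mathcal E$ which, with its derivatives, has polynomial growth.

\begin{lemma}\label{ibp}
Let $h=h_{j,t}$. For each tame $P$ there is a tame $P^*$ such that, for all $G$,
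\begin{equation}
E\{P\,\partial_hG(Y)\}=E\{P^*G(Y)\}. \label{ibp1}
\end{equation}
For $1\le p\le M$ there is a tame $P_p$ such that, for all $G$,
\begin{equation}
E\{\partial_h^pG(Y)\}=E\{[H_p(\langle Y,h\rangle)+\epsilon P_p]\,G(Y)\}. \label{ibp2}
\end{equation}
\end{lemma}

\begin{proof}
For $g\in B_L$ consider the following operator, which moves the spikes of $\Pi_1$ and $\Pi_2$:
\[
V_g=-\sum_{k=1}^2\sum_{t'\in\Pi_k}\frac{\kappa_k\overline\Theta_k(g)e^{2\pi igt'}}{2\pi ig}\,\frac\partial{\partial t'}.
\]
Given their number, the spikes are independent and uniform on the circle. For $R$ a tame variable multiplied by $G(Y)$, integration by parts in each spike time gives
\begin{equation}
E\{V_gR\}=L\,E\{\hat Y^0(-g)R\}. \label{adj}
\end{equation}
Direct differentiation, using $\kappa_k^2\lambda_k=1$, gives
\begin{equation}
V_g\hat\eta_k(f)=\overline\Theta_k(g)\Big[s_k1_{f=g}+\kappa_k\frac fg\,\hat\eta_k(f-g)\Big]. \label{act}
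\end{equation}
The other five noises are unaffected. Thus $V_g$ either deletes a factor whose frequency is $g$, or shifts the frequency of a factor. Since $|f/g|\le Kb/a$ for $f\in S_K$, it maps tame variables to tame variables. Because $s_1+s_2=1$, equation \ref{act} also gives
\begin{equation}
V_g[G(Y)]=\partial_gG(Y)+\epsilon\sum_{f\in B_L}U_{fg}\,\partial_fG(Y), \label{chain}
\end{equation}
where
\[
U_{fg}=\frac fg\sum_k\frac{\kappa_k}\epsilon\,\Theta_k(f)\overline\Theta_k(g)\,\hat\eta_k(f-g).
\]

For a family $Q=(Q_g)_{g\in B_L}$ of tame variables put $\Lambda(Q)=L^{-1}\sum_gE\{Q_g\partial_gG(Y)\}$. Substitute for $\partial_gG$ from equation \ref{chain} and use equation \ref{adj} with $R=Q_gG(Y)$. The result is
\begin{equation}
\Lambda(Q)=E\{A(Q)\,G(Y)\}+\epsilon\Lambda(Q'), \label{iter}
\end{equation}
where
\[
A(Q)=\sum_g\hat Y^0(-g)Q_g-\frac1L\sum_gV_gQ_g,\qquad Q'_f=-\sum_gU_{fg}Q_g.
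\]
By (i) and (ii), $A(Q)$ and the $Q_f'$ are tame. Alternatively, $\partial G(Y)/\partial\hat Z(g)=\sigma\partial_gG(Y)$, so Gaussian integration by parts gives
\begin{equation}
\Lambda(Q)=\sigma^{-1}E\Big\{\Big[\sum_g\hat Z(-g)Q_g-\frac1L\sum_g\frac{\partial Q_g}{\partial\hat Z(g)}\Big]G(Y)\Big\}. \label{stop}
\end{equation}
The bracket is again tame. Apply equation \ref{iter} a total of $r+1$ times and then apply equation \ref{stop}. Since $\epsilon^{r+1}\sigma^{-1}=\epsilon$, this gives $\Lambda(Q)=E\{[A(Q)+\epsilon R']G(Y)\}$ with $R'$ tame and independent of the choice of $G$.

Taking $Q_g=L\hat h(g)P$ proves equation \ref{ibp1}. When $P=1$ one has $A(Q)=\langle Y^0,h\rangle$, which differs from $y=\langle Y,h\rangle$ by $\epsilon$ times a tame variable. This proves equation \ref{ibp2} for $p=1$. For the induction step apply the case $p$ to $\partial_hG$. The term containing $P_p$ is handled by equation \ref{ibp1}. In the other term write
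\[
H_p(y)\,\partial_hG=\partial_h[H_p(y)G]-\beta H_p'(y)G,
\]
and use the case $p=1$ and the recurrence for $H_{p+1}$.
\end{proof}

The variables produced by this proof are given by explicit formulae and are measurable in $s$ and $t$. When $P$ is real they may be replaced by their real parts.

\subsection{The velocity field}

Two standard facts about a Poisson process $\Pi$ of finite intensity measure $\mu$ are used (Last and Penrose, 2017, chapters 4 and 19). Mecke's formula states that $E\sum_{x\in\Pi}\Phi(x,\Pi)=\int E\{\Phi(x,\Pi+\delta_x)\}\mu(dx)$ for integrable $\Phi$. Also, if $\mu=\rho\mu_0$ and $\Phi(\Pi)$ is bounded, then the derivative of $E\{\Phi(\Pi)\}$ with respect to $\rho$ is $\int E\{\Phi(\Pi+\delta_x)-\Phi(\Pi)\}\mu_0(dx)$.

Let $F$ be smooth and compactly supported on $\mathcal E$. The filters remove the constants in $\eta_j$, so
\begin{equation}
\frac d{ds}E\{F(Y_s)\}=\sum_j(-1)^{j-1}\lambda_j\int_0^LE\{F(Y_s+\kappa_jh_{j,t})-F(Y_s)\}\,dt.
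\end{equation}
Expand in $\kappa_j$ through order $M-1$, with integral remainder. The term of order $q$ is
\begin{equation}
\sum_j\frac{(-1)^{j-1}\kappa_j^{q-2}}{q!}\int_0^LE\{\partial_{h_{j,t}}^qF\}\,dt
=\frac1{q!}\int_{\Sigma_q}\Delta_q\,E\{\partial_{f_1}\cdots\partial_{f_q}F\}, \label{term}
\end{equation}
where the derivatives are evaluated at $Y_s$ and the integral on the right is the lattice sum. This vanishes for $q=1$ because $0\notin B$. It vanishes for $2\le q<r$ because $\Delta_q$ is then identically zero on $\Sigma_q$.

For $r\le q<M$ apply equation \ref{ibp2} to the left side of equation \ref{term}, with $p=q-1$ and $G=\partial_{h_{j,t}}F$. By the last identity in equation \ref{h}, the term becomes $E\{\partial_vF(Y_s)\}$ for a random $v\in\mathcal E$ which does not depend on $F$. By (iii) and $|\Theta_jW|\le|W|$, this $v$ has root mean square norm $O(\epsilon^{r-1})$ when $q>r$. When $q=r$ it equals $\epsilon^{r-2}\Psi[Y_s]/r!$ up to an error of that size.

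Apart from its sign and the factor $1/(M-1)!$, the remainder for train $j$ is
\[
\kappa_j^{M-2}\int_0^L\!\!\int_0^1(1-u)^{M-1}E\{\partial^M_{h_{j,t}}F(Y_s+u\kappa_jh_{j,t})\}\,du\,dt.
\]
Adding the point $(t,u)$ to $\Pi_j'$ shifts $Y_s$ by exactly $u\kappa_jh_{j,t}$. By Mecke's formula this expression equals
\[
\kappa_j^{M-2}\sigma^{-2}E\int_0^L\partial^M_{h_{j,t}}F(Y_s)\,\chi_j(t)\,dt.
\]
As a function of $t$ the derivative is a trigonometric polynomial with frequencies in $S_M$. Hence $\chi_j(t)$ may be replaced by $\sum_{f\in S_M}\hat\chi_j(f)e^{2\pi ift}$, which is tame. After $M-1$ applications of equation \ref{ibp1} the remainder also takes the form $E\{\partial_vF(Y_s)\}$. The root mean square norm of this $v$ is at most $C\epsilon^{M-2}\sigma^{-2}=C\epsilon^{r-1}$.

Adding the terms and using lemma \ref{var} gives a random $v_s\in\mathcal E$ such that
\begin{equation}
\frac d{ds}E\{F(Y_s)\}=E\{\partial_{v_s}F(Y_s)\},\qquad
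E|v_s|^2\le\epsilon^{2r-4}\Big[\frac{I^{(L)}}{r\,r!}+C\epsilon\Big]. \label{cont}
\end{equation}
Regard $s$ as uniform on $[0,1]$ and condition $v_s$ on $(s,Y_s)$. This produces a Borel field $\bar v_s(Y_s)$ which satisfies both relations for almost every $s$.

The following result is now applied (Ambrosio et al., 2008, theorem 8.3.1). Let $\mu_s$ be a weakly continuous curve of probability laws with finite second moments on a Euclidean space, satisfying $\partial_s\mu_s+\nabla\cdot(\bar v_s\mu_s)=0$ in the sense of distributions. Then $\mu_0$ and $\mu_1$ have a coupling whose root mean square distance is at most $\int_0^1\|\bar v_s\|_{L^2(\mu_s)}ds$. Since $Y_s$ and $Y_s^0$ differ by $O(\epsilon^r)$ in root mean square, the triangle inequality for transport distance gives a coupling on the circle with
\begin{equation}
E|X_1-X_2|^2\le\epsilon^{2r-4}\Big[\frac{I^{(L)}}{r\,r!}+C\epsilon\Big]. \label{circ}
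\end{equation}

\subsection{Passage to the line}
\label{limit}

Given the coupled $X_1$ and $X_2$, draw each Poisson train from its conditional law given its filtered version. Rotate both trains by the same independent uniform amount and extend them periodically. The resulting pair is stationary, and each train is Poisson on every interval shorter than $L$. Put $\gamma_L(f)=L\,E\{\hat\xi_1(f)\overline{\hat\xi_2(f)}\}$, so that $|\gamma_L|\le1$. The left side of equation \ref{circ} equals
\begin{equation}
\frac2L\sum_{f\in B_L}\left(1-\RE[e^{-i\theta(f)}\gamma_L(f)]\right). \label{sum}
\end{equation}

The laws of these pairs are tight. Along a sequence $L\to\infty$ they converge to a Poisson pair, whose coherency is denoted by $\gamma$. For smooth compactly supported $u,v$, the covariance of $\langle\xi_1,u\rangle$ and $\langle\xi_2,v\rangle$ in the periodic pair is $L^{-1}\sum_f\overline{\tilde u}\,\tilde v\,\gamma_L$. Fourth moments are bounded, so this converges to the right side of equation \ref{coh}.

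The products $\overline{\tilde u}\,\tilde v$ span a dense subspace of $L^1$. Hence the step functions $\gamma_L(\lfloor Lf\rfloor/L)$ converge to $\gamma$ in the weak* topology of $L^\infty$. Since $\Theta_2$ is Riemann integrable, expression \ref{sum} converges to $\|X_1-X_2\|^2$ for the limiting pair. Also $I^{(L)}\to I$, because the integrand is bounded, compactly supported and continuous almost everywhere. This proves the upper bound in equation \ref{goal} and completes the proof of theorem \ref{main}.

It remains to justify equation \ref{oct} for Gaussian $\xi_2$. Appendix \ref{lower} applies unchanged with $\kappa_2=0$. For the upper bound take the pairs just constructed with $\theta=0$ and let $\lambda_2\to\infty$. Their constants do not depend on $\lambda_2$. The normalised pairs are tight as random distributions, $\xi_2$ converges in law to Gaussian white noise, and fourth moments remain bounded. Along a subsequence the coherencies therefore converge weak* to that of a stationary limit, which inherits the bound.

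\section{Derivation of the Low Rate Limit}
\label{sparse}

For real $k$ with integrable transform put $\ell(k)=\int\overline{\tilde k}\,\gamma\,df$. If $k$ is smooth and compactly supported, the time domain form of equation \ref{coh} is
\[
\ell(k)=\kappa_1\kappa_2\,E\sum_{t\in N_1\cap[0,1]}\ \sum_{t'\in N_2}k(t-t')-\sqrt{\lambda_1\lambda_2}\int k.
\]
The double sum is at most $n_1n_2\sup k$, where $n_1$ counts $N_1$ in $[0,1]$ and $n_2$ counts $N_2$ in a fixed interval determined by the support of $k$. As $\lambda_2\to0$,
\[
E\{n_1n_2\}\le E\{n_1\}+\sqrt{E\{n_1^2\}\,E\{(n_2-1)_+^2\}}=\lambda_1+O(\lambda_1^{1/2}\lambda_2).
\]
It follows that $\ell(k)\le\sqrt{\lambda_1/\lambda_2}\,\sup k+o(1)$, uniformly over Poisson pairs.

Replacing $k$ by $k_0$ changes both $\ell(k)$ and $\sup k$ by at most $\int|\tilde k-\tilde k_0|$. By approximation the inequality therefore holds when $\tilde k=\Theta_2$. For this kernel $\ell(k)=2\int_a^b\RE[e^{-i\theta}\gamma]\,df$ and $k(-\tau)=2\int_a^b\cos[\theta-2\pi f\tau]\,df$. Thus $D\ge D_0-o(1)$. Since $D\le D_0$, proposition \ref{low} follows.

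\section*{References}
\begin{description}
\item Ambrosio, L., Gigli, N., and Savar\'e, G. (2008). \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition.
\item B\"auerle, N. and Gr\"ubel, R. (2005). Multivariate counting processes: copulas and beyond. \emph{ASTIN Bulletin}, 35:379--408.
\item Bobkov, S. G. (2018). Berry--Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances. \emph{Probab. Theory Related Fields}, 170:229--262.
\item Bonis, T. (2024). Improved rates of convergence for the multivariate central limit theorem in Wasserstein distance. arXiv:2305.14248.
\item Brette, R. (2009). Generation of correlated spike trains. \emph{Neural Computation}, 21:188--215.
\item Carlen, E. A. and Pardoux, \'E. (1990). Differential calculus and integration by parts on Poisson space. In \emph{Stochastics, Algebra and Analysis in Classical and Quantum Dynamics}, pages 63--73. Kluwer.
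\item Chen, H.-B. and Niles-Weed, J. (2022). Asymptotics of smoothed Wasserstein distances. \emph{Potential Analysis}, 56:571--595. arXiv:2005.00738.
\item de la Rocha, J., Doiron, B., Shea-Brown, E., Josi\'c, K., and Reyes, A. (2007). Correlation between neural spike trains increases with firing rate. \emph{Nature}, 448:802--806.
\item Gray, R. M., Neuhoff, D. L., and Shields, P. C. (1975). A generalization of Ornstein's $\bar d$ distance with applications to information theory. \emph{Ann. Probab.}, 3:315--328.
\item Griffiths, R. C., Milne, R. K., and Wood, R. (1979). Aspects of correlation in bivariate Poisson distributions and processes. \emph{Austral. J. Statist.}, 21:238--255.
\item Jarvis, M. R. and Mitra, P. P. (2001). Sampling properties of the spectrum and coherency of sequences of action potentials. \emph{Neural Computation}, 13:717--749. arXiv:physics/0002053.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
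\item Lepage, K. Q., Kramer, M. A., and Eden, U. T. (2011). The dependence of spike field coherence on expected intensity. \emph{Neural Computation}, 23:2209--2241.
\item Lii, K. S. and Rosenblatt, M. (1982). Deconvolution and estimation of transfer function phase and coefficients for nongaussian linear processes. \emph{Ann. Statist.}, 10:1195--1208.
\item Rio, E. (2011). Asymptotic constants for minimal distance in the central limit theorem. \emph{Electron. Commun. Probab.}, 16:96--103.
\item Rosenberg, J. R., Amjad, A. M., Breeze, P., Brillinger, D. R., and Halliday, D. M. (1989). The Fourier approach to the identification of functional coupling between neuronal spike trains. \emph{Prog. Biophys. Molec. Biol.}, 53:1--31.
\end{description}

\end{document}
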